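# Limits to the choice of margins in angular-radial models for multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-parametric angular-radial (SPAR) model requires generalised Pareto tails along rays and a finite, continuous angular density. Whether a copula meets these requirements depends on the margins. We show that for some copulas every choice fails. The margins may be any distributions whose densities are continuous in the interior of their range, and the polar origin is arbitrary. The exchangeable double-t factor copula, in dimension $d$ with $\nu$ degrees of freedom, has a SPAR representation for some margins and origin if and only if $\nu>d-2$. For $1<p<\infty$, its angular density can be placed in $L^p$ if and only if $\nu>(d-2)(1-1/p)$. Laplace margins with a shifted origin attain both thresholds. In two dimensions, Laplace margins succeed for every origin outside finitely many lines, provided that the copula density is positive, continuous, of polynomial growth and o-minimally definable. The last two conditions cannot both be removed. Any positive continuous bivariate copula density has a smooth perturbation, arbitrarily small in total variation, whose angular density is unbounded for all margins and origins.

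## 1 Introduction

### 1.1 Motivation

This work considers two questions about the SPAR model of Mackay and Jonathan (2023): (1) can its assumptions always be met by a suitable choice of margins and polar origin; and (2) if not, how close can the best choice come?

For a concrete setting, consider $d$ financial returns driven by a common market variable,

$$Y_j=Z+\lambda\varepsilon_j,\qquad j=1,\dots,d, \tag{1}$$

where $\lambda>0$ and $Z,\varepsilon_1,\dots,\varepsilon_d$ are independent t variables with $\nu>0$ degrees of freedom. The copula of $\mathbf Y$ is the exchangeable *double-t copula*. It was used for credit portfolios by Hull and White (2004), and belongs to the family of factor copulas fitted to equity returns by Oh and Patton (2017).

When $Z$ is large, all components are large but their differences remain of order one. Joint extremes therefore lie in a tube which, seen from any fixed point, occupies an ever narrower range of angles. An analyst could try to spread this probability out by transforming each margin differently, or by moving the origin. We will show that this can produce a finite, continuous angular density exactly when $d<\nu+2$.

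The closest earlier results are in Section 5 of Mackay and Jonathan (2023). They show that the angular density can be infinite or unbounded on particular margins, such as exponential or Pareto. They also give sufficient conditions for a representation on Laplace margins, and verify the model assumptions for a range of bivariate families. Related radial limits and models are studied by Papastathopoulos et al. (2023) and Wadsworth and Campbell (2024). Inference has relied on bounded models for the angular density, including kernel estimates (Murphy-Barltrop et al. 2024; Mackay et al. 2024) and Bernstein polynomials (Leonelli and Gamerman 2026).

We know of no earlier result that rules out all margins for a copula with a positive continuous density. Very irregular copula densities are known (Lalancette and Zimmerman 2022), but our examples can be taken smooth throughout the open unit cube.

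### 1.2 Definition of a SPAR representation

Throughout, $\mathbf U$ has a copula $C$ whose density $c$ is positive and continuous on $(0,1)^d$, with $d\ge2$. By a *margin* we mean a distribution function $F$ with a density that is continuous on the open interval $\{0<F<1\}$. No tail or moment condition is imposed, and the margins $F_1,\dots,F_d$ may differ.

Given margins and an origin $\mathbf o\in\mathbb R^d$, set
$$X_j=F_j^{-1}(U_j),\qquad R=\|\mathbf X-\mathbf o\|_1,\qquad \mathbf W=(\mathbf X-\mathbf o)/R .$$
Each face of the $L^1$ unit sphere carries the measure $dw_1\cdots dw_{d-1}$. We write $|\cdot|$ for this measure and for Lebesgue measure. The angular density is

$$f_{\mathbf W}(\mathbf w)=\int_0^\infty r^{d-1}f_{\mathbf X}(\mathbf o+r\mathbf w)\,dr. \tag{2}$$

The assumptions of Mackay and Jonathan (2023) are as follows.

- **(A1)** For each $\mathbf w$, consider the survivor function of $R-\mu$ given $R>\mu$ and $\mathbf W=\mathbf w$. Its uniform distance from a generalised Pareto (GP) survivor function, with shape $\xi(\mathbf w)$ and scale $\sigma(\mu,\mathbf w)$, tends to zero as $\mu$ approaches the upper end point.
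- **(A2)** The functions $\xi$ and $\sigma$ can be chosen finite and continuous.
- **(A3)** The function $f_{\mathbf W}$ is finite and continuous.

There is a *SPAR representation* if these hold on the whole sphere, or on its closed non-negative face when that face has positive probability. Our positive results hold on the whole sphere. Our negative results exclude both versions.

### 1.3 Outline of the paper

Section 2 gives bounds that hold for all margins. Section 3 uses them to obtain a lower bound for heavy-tailed factor models, and shows that Laplace margins attain the resulting thresholds for the double-t copula. Section 4 treats two dimensions, with an existence theorem for definable densities of polynomial growth and a smooth counterexample. Section 5 discusses the consequences. All proofs are in Appendix A.

## 2 Angular concentration on arbitrary margins

Each quantile function $F_j^{-1}$ is strictly increasing. Hence there is a $u_*<1$ such that every $F_j^{-1}(u)-o_j$ has a constant non-zero sign on $[u_*,1)$. These signs select an open face $\mathcal U^\uparrow$ of the sphere, which we call the *upper face*. It is the positive face whenever $\Pr(\mathbf X>\mathbf o)>0$.

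In either version, (A3) implies that $f_{\mathbf W}$ is bounded and continuous on $\mathcal U^\uparrow$. Our negative results use only this consequence. To measure the extent of a failure, define the *angular concentration function*
$$M(s)=\sup\{\Pr(\mathbf W\in E):E\subset\mathcal U^\uparrow,\ |E|\le s\}.$$
A bounded angular density gives $M(s)=O(s)$ as $s\to0^+$.

The margins enter additively in logarithmic coordinates. Put
$$\phi_j(u)=\log|F_j^{-1}(u)-o_j|,\qquad \tau_j=\log|W_j/W_d|=\phi_j(U_j)-\phi_d(U_d),$$
and $\boldsymbol\tau=(\tau_1,\dots,\tau_{d-1})$. Each $\phi_j$ is finite and monotone on $[u_*,1)$. Events involving $\boldsymbol\tau$ are understood to include the condition $\mathbf W\in\mathcal U^\uparrow$.

**Lemma 2.1.** *For any margins and origin, the following hold.*

*(a) $\Pr(\boldsymbol\tau\in A)\le M(|A|)$ for all Borel sets $A\subset\mathbb R^{d-1}$.*

*(b) $\Pr(\|\boldsymbol\tau\|_\infty\ge t)\le M(de^{-t})$ for all $t$.*

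*(c) Suppose that $f_{\mathbf W}$ is bounded and continuous on $\mathcal U^\uparrow$. Then for each $\eta>0$ there is a compact $D\subset(0,1)^d$ such that $\Pr(\boldsymbol\tau\in A,\ \mathbf U\notin D)\le\eta|A|$ for all Borel sets $A$.*

Parts (a) and (b) place opposing demands on the margins. To keep $M$ small, the functions $\phi_j$ must vary quickly where the copula is concentrated. However, they cannot grow quickly, because observations with one extreme component would then crowd around the axes.

## 3 Effects of dimension for factor copulas

### 3.1 A lower bound for all margins

**Theorem 3.1.** *Let $d\ge3$, and let $C$ be the copula of a vector $\mathbf Y$ with density $f_{\mathbf Y}$. Suppose that, for some $\kappa,\beta>0$ and $0<\alpha\le d-2$,*

$$f_{\mathbf Y}(\mathbf y)\ge\kappa(1+\|\mathbf y\|_1)^{-\beta},\qquad \Pr\left(\mathbf Y\in[n,n+1]^d\right)\ge\kappa n^{-1-\alpha}, \tag{3}$$

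*for all $\mathbf y\in\mathbb R^d$ and all integers $n\ge1$. Then, for every choice of margins and origin:*

*(i) $\limsup_{s\to0^+}M(s)/s^{\alpha/(d-2)}>0$;*

*(ii) $f_{\mathbf W}$ is not both bounded and continuous on $\mathcal U^\uparrow$, so there is no SPAR representation.*

Condition (3) holds for $Y_j=Z+e_j$ whenever the following are satisfied:

- $Z$ has a density bounded below by a multiple of $z^{-1-\alpha}$ on $[1,\infty)$;
- the noise vector $\mathbf e$ is independent of $Z$, with a density bounded below by a multiple of $(1+\|\mathbf e\|_1)^{-\beta}$.

For the first inequality, restrict $Z$ to $[1,2]$. For the second, take $|Z-n-\frac12|\le\frac14$ and $\|\mathbf e\|_\infty\le\frac14$. Skewed factors and dependent or unequally scaled noise are thus allowed. For the double-t copula, (3) holds with $\alpha=\nu$.

The number $d-2$ has a geometric meaning. The angular space has dimension $d-1$. Moving the origin, or using unequal margins, lets the tube trace out a curve in that space, but it remains thin in the other $d-2$ directions.

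### 3.2 Laplace margins with a shifted origin

**Theorem 3.2.** *Give the double-t copula standard Laplace margins, and let the coordinates of $\mathbf o$ be distinct. Then $f_{\mathbf W}$ is finite at every angle, and (A1) and (A2) hold with $\xi=0$ and $\sigma=1$. Moreover:*

*(i) if $\nu>d-2$, then (A3) holds;*

*(ii) if $1<p<\infty$ and $\nu>(d-2)(1-1/p)$, then $f_{\mathbf W}\in L^p$.*

The two theorems match, including at the critical values of $\nu$.

**Corollary 3.3 (Sharp thresholds).** *The double-t copula has a SPAR representation for some margins and origin if and only if $\nu>d-2$. For $1<p<\infty$, it has an angular density in $L^p$ for some margins and origin if and only if $\nu>(d-2)(1-1/p)$.*

**Example 1 (The usual origin).** Take Laplace margins and $\mathbf o=\mathbf 0$. By (A.2) and (A.4) in the appendix, $f_{\mathbf X}(t,\dots,t)$ is of exact order $\exp\{t(d-1-\nu)/\nu\}$ as $t\to\infty$. The angular density is therefore infinite on the diagonal when $\nu\le d-1$.

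For $d-2<\nu\le d-1$, an arbitrarily small shift of the origin decides whether there is a SPAR representation. This is an exception to the remark in Section 6.3 of Mackay and Jonathan (2023) that such shifts leave the asymptotics unchanged under full support. ∎

**Example 2 (Three Cauchy measurements).** Take $d=3$ and $\nu=1$. A residue calculation shows that $f_{\mathbf Y}$ is a rational function, and each $Y_j$ is Cauchy. Hence $c$ is a rational function of the variables $\tan\{\pi(u_j-\frac12)\}$. This elementary copula density has no SPAR representation on any margins, for any origin. ∎

## 4 Bivariate copulas

### 4.1 Densities given in closed form

We first show that there is no analogue of Example 2 in two dimensions. We call a function *definable* if it is definable in an o-minimal expansion of the real exponential field (van den Dries 1998).

By Speissegger (1999), this covers finite formulas built from algebraic operations, $\exp$, $\log$, $\arctan$, and the univariate normal and t distribution and quantile functions. It includes the Frank, Joe, Gaussian, t, logistic and Hüsler–Reiss densities treated individually by Mackay and Jonathan (2023).

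**Theorem 4.1.** *Suppose that the bivariate copula density $c$ is definable, and that $c(u,v)\le K\{uv(1-u)(1-v)\}^{-K}$ for some $K>0$. Then on standard Laplace margins, (A1)–(A3) hold with $\xi=0$ for every origin outside a finite union of straight lines.*

The exceptional lines are needed, as Example 1 shows with $d=2$ and $\nu=1$. The theorem does not extend to $d=3$, since the density in Example 2 is definable and has polynomial growth.

### 4.2 Smooth densities with no representation

Among general smooth densities, the angular concentration can exceed any prescribed modulus, whatever margins are used.

**Theorem 4.2.** *Let $C_0$ be a bivariate copula with positive continuous density $c_0$, and let $0<\epsilon<1$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$. There is a copula $C$, with density $c$, having the following properties.*

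*(i) The difference $c-c_0$ is infinitely differentiable on $(0,1)^2$, and $c\ge(1-\epsilon)c_0$.*

*(ii) Consider a rectangle with one vertex at a corner of $[0,1]^2$. The ratio of its probabilities under $C$ and $C_0$ tends to one as the opposite vertex approaches the boundary of the square.*

*(iii) For every choice of margins and origin, $\limsup_{s\to0^+}M(s)/\omega(s)=\infty$.*

*For $\omega(s)=1/\log(e+1/s)$, every choice of margins and origin gives $\int_{\mathcal U^\uparrow}f_{\mathbf W}\log^+f_{\mathbf W}=\infty$. In particular, this copula has no SPAR representation.*

By (i), the total variation distance between $C$ and $C_0$ is at most $\epsilon$. By (ii), they have the same tail dependence coefficients, tail orders, tail order functions and copula exponent functions, whenever these exist. None of these quantities can therefore guarantee a SPAR representation.

The construction uses an infinitely iterated shuffle, in the sense of Mikusiński et al. (1992), inserted into $C_0$ by rectangular patchwork (Durante et al. 2009). The idea of making a different projection small at each scale comes from the Venetian-blind constructions of geometric measure theory (see Falconer 1986). Here the projections are nonlinear, and may be chosen after the copula has been fixed.

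Let $(\pi_m)_{m\ge1}$ be a sequence of permutations, with $\pi_m$ acting on $\{0,\dots,N_m-1\}$ and $N_m\ge2$. Choose it so that every permutation of every size $N\ge2$ occurs infinitely often. Let the digits $D_m$ be independent and uniform on these sets. With $\delta_m=(N_1\cdots N_m)^{-1}$, define
$$V_1=\sum_{m\ge1}D_m\delta_m,\qquad V_2=\sum_{m\ge1}\pi_m(D_m)\delta_m .$$
Both variables are uniform on $[0,1]$.

**Lemma 4.3.** *Let $\phi,\psi:[0,1]\to\mathbb R$ be monotone, and suppose that $\phi(V_1)-\psi(V_2)$ has a density. Then, almost surely, exactly one of $\phi'(V_1)$ and $\psi'(V_2)$ is zero.*

To smooth the shuffle, let $B_1,B_2$ be independent of each other and of the digits. Give them a common smooth density, bounded by 2 and compactly supported in $(0,1)$. Define $V_i^{(n)}$ by truncating the series for $V_i$ after $n$ terms and adding $\delta_nB_i$.

The pair $(V_1^{(n)},V_2^{(n)})$ has a smooth density $s_n$, compactly supported in $(0,1)^2$. Its two marginal densities equal the same function $b_n\le2$. Also, $|V_i^{(n)}-V_i|\le\delta_n$.

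**Lemma 4.4.** *For each $K\ge1$ there is an integer $n=n(K)$ with the following property. Let $g_0,g_1,h_0,h_1:[0,1]\to[-K,K]$ be monotone. Suppose that all difference quotients of $g_0$ and $h_0$ are at least $1/K$ in absolute value. Then at least one of the variables*
$$\zeta_{ij}=g_i(V_1^{(n)})-h_j(V_2^{(n)}),\qquad (i,j)\in\{(1,0),(0,1),(1,1)\},$$
*satisfies $\Pr(\zeta_{ij}\in A)>K\omega(|A|)$ for some bounded open set $A$.*

In the application, the index 0 refers to a fixed interval of a margin, and the index 1 to an interval far in its tail. The three variables correspond to two blocks near the edges of the copula and one block near its upper corner.

## 5 Discussion and conclusions

### 5.1 Main findings

The existence results for the SPAR model cannot be extended to all copulas with smooth positive densities, even if margins and origin are tailored to the copula. In three or more dimensions, a standard factor copula fails once $d\ge\nu+2$. In two dimensions, failures occur arbitrarily close to every copula with a positive continuous density.

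The results also support the use of Laplace margins, provided that the origin may move. They attain the best possible thresholds for the double-t copula, and they suffice for all bivariate copulas covered by Theorem 4.1.

### 5.2 Implications for statistical inference

Consider the double-t copula with $\nu<d-2$, on any margins. There are sets of angles of measure at most $s_k\to0$ whose probabilities are at least a multiple of $s_k^{\nu/(d-2)}$. A model with a bounded angular density gives them probability $O(s_k)$.

When $d\ge2\nu+2$, every bounded estimate of the angular density has infinite integrated squared error. With $\nu=4$, for instance, (A3) fails from dimension 6 and square integrability fails from dimension 10. For the last copula in Theorem 4.2, the Kullback–Leibler divergence of the true distribution from any model with bounded angular density is infinite.

These statements concern arbitrarily fine angular scales. They do not preclude a useful fit at a fixed resolution.

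### 5.3 Future work

All our counterexamples violate (A3). We have not determined whether (A1) alone can fail for all margins, or whether the growth condition in Theorem 4.1 is needed. Theorem 3.1 requires a polynomial lower bound on the density, so factor models with Gaussian noise are not covered.

## A Proofs

We write $f\lesssim g$ when $f$ is at most a constant multiple of $g$, and $f\asymp g$ when this holds in both directions. Constants may depend on the copula, margins and origin.

### Proof of Lemma 2.1

The map $\mathbf w\mapsto\boldsymbol\tau$ is a diffeomorphism from $\mathcal U^\uparrow$ onto $\mathbb R^{d-1}$, with
$$dw_1\cdots dw_{d-1}=\Big(\prod_{j=1}^d|w_j|\Big)\,d\boldsymbol\tau .$$
The Jacobian is at most one, which gives (a).

If $\|\boldsymbol\tau\|_\infty\ge t$, then $|w_j|\le e^{-t}$ for some $j$. Each of these $d$ subsets of the face has measure at most $e^{-t}$, which gives (b).

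For (c), the density of $\boldsymbol\tau$ on the event $\mathbf W\in\mathcal U^\uparrow$ is $h=f_{\mathbf W}\prod_j|w_j|$. It is continuous and vanishes at infinity. Define $h_n$ in the same way, but restrict the integrand in (2) to the open set
$$\{\mathbf x:1/n<F_j(x_j)<1-1/n\text{ for all }j\}.$$
The density $f_{\mathbf X}$ is continuous on this set, so $h_n$ is lower semicontinuous by Fatou's lemma. Monotone convergence gives $h_n\uparrow h$ pointwise.

The sets $\{h-h_n\ge\eta\}$ are therefore compact and nested, with empty intersection. Hence one of them is empty. Since $h-h_n$ is the density of $\boldsymbol\tau$ on the event $\mathbf U\notin(1/n,1-1/n)^d$, we may take $D=[1/n,1-1/n]^d$ for that $n$.

### Proof of Theorem 3.1

Suppose that (i) or (ii) is false. In either case there is a $\gamma>0$ such that $M(s)\lesssim s^\gamma$ for all $s>0$.

Let $G_j$ be the distribution function of $Y_j$. Choose an integer $n_0\ge1$ with $G_j(n_0)\ge u_*$ for all $j$. For $y\ge n_0$, define the non-decreasing functions
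$$\Delta_j(y)=|\phi_j(G_j(y))-\phi_j(G_j(n_0))|,\qquad \Delta=\sum_{j=1}^d\Delta_j .$$

We first bound their growth. For $n\ge n_0$, consider the event that $Y_j\in[n,n+1]$ and all other components lie in $[n_0,n_0+1]$. By (3), its probability is at least a multiple of $n^{-\beta}$. On this event, $\|\boldsymbol\tau\|_\infty\ge\Delta_j(n)-O(1)$. Lemma 2.1(b) gives $n^{-\beta}\lesssim e^{-\gamma\Delta_j(n)}$. Thus, for some $K>0$, we have $\Delta(n)\le K\log_2n$ for all large $n$.

It follows that $\Delta(2N)-\Delta(N)\le2K$ for infinitely many $N$ of the form $2^m$. For such an $N$, at least $N/2$ of the integers $n\in[N,2N)$ satisfy
$$\Delta(n+1)-\Delta(n)\le4K/N.$$
For each of these $n$, the event $\mathbf Y\in[n,n+1]^d$ confines $\boldsymbol\tau$ to a cube of side $4K/N$. Let $A_N$ be the union of these cubes. Then

$$|A_N|\le(4K)^{d-1}N^{2-d},\qquad \Pr\Big(\boldsymbol\tau\in A_N,\ \min_jY_j\ge N\Big)\ge\frac N2\,\kappa\,(2N)^{-1-\alpha}. \tag{A.1}$$

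Lemma 2.1(a) and (A.1) show that (i) is true, so (ii) must be false. Lemma 2.1(c) then applies, and shows that the probability in (A.1) is $o(N^{2-d})$. This gives $N^{-\alpha}=o(N^{2-d})$ along the sequence, contradicting $\alpha\le d-2$.

### Proof of Theorem 3.2

**The density of $\mathbf Y$.** Put $a=\nu+1$, $\langle t\rangle=1+|t|$ and $y_0=0$. Let $k_0$ be the density of $Z$, and $k_j$ that of $\lambda\varepsilon_j$. Each satisfies $k_j(t)\asymp\langle t\rangle^{-a}$, and $|t|^ak_j(t)$ has a positive limit as $|t|\to\infty$. We have
$$f_{\mathbf Y}(\mathbf y)=\int\prod_{j=0}^dk_j(y_j-z)\,dz .$$

Divide the line into cells according to which $y_i$ is nearest to $z$. In cell $i$ we have $|y_j-z|\ge|y_j-y_i|/2$ for every $j$. This gives the upper bound in

$$f_{\mathbf Y}(\mathbf y)\asymp\sum_{i=0}^d\ \prod_{0\le j\le d,\ j\ne i}\langle y_j-y_i\rangle^{-a}. \tag{A.2}$$

The lower bound follows by integrating over $|z-y_i|\le1$ for each $i$.

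We also need an asymptotic version. Let $H\subset\{0,\dots,d\}$ contain 0. Suppose that $y_j$ is fixed for $j\in H$, and that $|y_i-y_j|\to\infty$ whenever $i\notin H$ and $j\ne i$. Then there are constants $L_i>0$ such that

$$f_{\mathbf Y}(\mathbf y)\sim L_0\prod_{j\notin H}|y_j|^{-a}+\sum_{i\notin H}L_i\prod_{j\ne i}|y_j-y_i|^{-a}. \tag{A.3}$$

To see this, substitute $z=y_i+t$ in the cell of $i\notin H$. This cell eventually contains any given $t$. For $j\neq i$, the factor $|y_j-y_i|^ak_j(y_j-y_i-t)$ is bounded on the cell and converges to a positive constant. The remaining factor is integrable, so dominated convergence gives the $i$th term.

The same argument on the union of the cells indexed by $H$ gives the first term. There the integrable factor is $\prod_{j\in H}k_j(y_j-z)$.

Taking $d=1$ in (A.3) shows that the density of $Y_j$ is asymptotic to a multiple of $|y|^{-a}$. Let $T$ be the increasing map from the Laplace scale to the scale of $Y_j$. It is odd and continuously differentiable, with $T'>0$. For some $L>0$,

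$$T(x)\sim Le^{x/\nu},\quad T'(x)\sim\frac L\nu e^{x/\nu}\quad(x\to\infty),\qquad f_{\mathbf X}(\mathbf x)=f_{\mathbf Y}(T(x_1),\dots,T(x_d))\prod_{j=1}^dT'(x_j). \tag{A.4}$$

In particular, $\langle T(x)\rangle\asymp T'(x)\asymp e^{|x|/\nu}$ on $\mathbb R$.

**Radial tails.** Fix $\mathbf w$, put $w_0=0$ and $H=\{j:w_j=0\}$, and let $y_j=T(o_j+rw_j)$ for $j\ge1$. For $i\notin H$ and $j\ne i$, the difference $|y_i-y_j|$ is asymptotic to a positive multiple of
$$\exp\{r\max(|w_i|,|w_j|)/\nu\}.$$
Cancellation could occur only if $w_i=w_j$, and it is then excluded by $o_i\ne o_j$.

The first term of (A.3) is asymptotic to a positive multiple of $e^{-ar/\nu}$. Every other term either has this form or is of smaller order, because
$$\sum_{0\le j\le d,\ j\ne i}\max(|w_i|,|w_j|)\ge\|\mathbf w\|_1=1 .$$
By (A.4), $f_{\mathbf X}(\mathbf o+r\mathbf w)\sim L(\mathbf w)e^{-r}$ with $0<L(\mathbf w)<\infty$.

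Thus $f_{\mathbf W}(\mathbf w)$ is finite, and the conditional radial survivor function is asymptotic to a multiple of $r^{d-1}e^{-r}$. The survivor function of the excess converges to $e^{-r}$, uniformly by monotonicity. This proves (A1) and (A2).

**The angular density.** Let $\eta=\frac12\min_{i\ne j}|o_i-o_j|$. The estimates for $T$ and $T'$ give $\langle T(s)\rangle^{-a}T'(s)\lesssim e^{-|s|}$, and
$$\langle T(s)-T(t)\rangle^{-a}\,T'(s)\lesssim\begin{cases}e^{-|s|},&|s-t|\ge\eta,\\ e^{|t|/\nu}\langle e^{|t|/\nu}(s-t)\rangle^{-a},&|s-t|<\eta.\end{cases}$$
In the first case we have used $|T(s)-T(t)|\gtrsim e^{|s|/\nu}$, obtained by integrating $T'$ over an interval of length $\eta$ next to $s$.

For $\mathbf q\in\mathbb Z^d$, $1\le i\le d$ and $J\subset\{1,\dots,d\}\setminus\{i\}$, put
$$m=\exp\Big(-\sum_{j\notin J}|q_j|\Big),\qquad S=e^{|q_i|/\nu},\qquad \rho=1+\|\mathbf q\|_1,$$
and define
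$$f_{\mathbf q,i,J}(\mathbf x)=m\,\mathbf 1\{\mathbf x\in\mathbf q+[0,1)^d\}\prod_{j\in J}S\langle S(x_j-x_i)\rangle^{-a}\,\mathbf 1\{|x_j-x_i|<\eta\}.$$
The preceding bounds, with (A.2) and (A.4), give $f_{\mathbf X}\lesssim\sum f_{\mathbf q,i,J}$.

Let $g_{\mathbf q,i,J}$ be the integral (2) with $f_{\mathbf q,i,J}$ in place of $f_{\mathbf X}$. We claim that

$$\|g_{\mathbf q,i,J}\|_1\lesssim m,\qquad \sup_{\mathbf w}g_{\mathbf q,i,J}(\mathbf w)\lesssim\rho^dmS^{d-2}. \tag{A.5}$$

The first bound follows by integrating over $x_j$ for $j\in J$, since $a>1$.

For the second, a ray meets the cube in an $r$-interval of length at most $d$, on which $r\lesssim\rho$. This settles the case $J=\emptyset$. Otherwise choose $j\in J$. Along the ray,
$$x_j-x_i=o_j-o_i+r(w_j-w_i).$$
If $|x_j-x_i|<\eta$ somewhere in the cube, then $r|w_j-w_i|>\eta$ there, and so $|w_j-w_i|\gtrsim1/\rho$. The $j$th factor therefore has integral $O(\rho)$ with respect to $r$. There are at most $d-2$ other factors, each bounded by $S$. This proves (A.5).

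For $1<p\le\infty$, put $\theta=(d-2)(1-1/p)$ and suppose that $\theta<\nu$. Interpolation in (A.5), with $S\le m^{-1/\nu}$, gives
$$\|g_{\mathbf q,i,J}\|_p\lesssim\rho^dmS^\theta\le\rho^dm^{1-\theta/\nu}.$$
In a non-zero term, $|q_j-q_i|\le1+\eta$ for all $j\in J$, so $m\lesssim e^{-\|\mathbf q\|_\infty}$. The norms are therefore summable, which proves (ii).

When $\nu>d-2$, the suprema in (A.5) are summable. The integral (2) then converges uniformly in $\mathbf w$. Its truncations are continuous, which proves (i).

### Proof of Corollary 3.3

Sufficiency is Theorem 3.2. If $\nu\le d-2$, Theorem 3.1(ii) with $\alpha=\nu$ excludes a SPAR representation.

Now suppose that $\nu\le(d-2)(1-1/p)$ and $f_{\mathbf W}\in L^p$. Hölder's inequality and absolute continuity of the integral give
$$M(s)\le s^{1-1/p}\sup_{|E|\le s}\Big(\int_Ef_{\mathbf W}^p\Big)^{1/p}=o(s^{1-1/p}).$$
Since $1-1/p\ge\nu/(d-2)$, this contradicts Theorem 3.1(i).

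### Proof of Theorem 4.1

We use two standard consequences of o-minimality (van den Dries 1998, Chapters 3 and 7).

1. A definable function on a half-line is ultimately $C^2$. The function and its first two derivatives have limits in $[-\infty,\infty]$.
2. For large $x_0$, the part of a definable planar set lying in $\{x>x_0\}$ is a finite union of graphs of definable functions on $(x_0,\infty)$ and bands between such graphs. Infinite boundaries are allowed.

The density $f$ on Laplace margins is definable, positive and continuous. It is bounded by $K'\exp\{K'\max(|x|,|y|)\}$ for some $K'$. The inequality $\int f(x,y)\,dy\le e^{-|x|}$ holds for almost every $x$, and hence for every $x$ by Fatou's lemma. We work in the sector $\Sigma=\{|y|\le x\}$. The other three sectors are treated in the same way.

For $t=-\frac12,0,\frac12,\dots$, define
$$E_t=\{(x,y)\in\Sigma:f(x,y)>e^{tx}\}.$$
This set is bounded once $t>K'$, so only finitely many $t$ matter. Its vertical sections have length at most $e^{-(1+t)x}$. By fact 2, for large $x$ it is covered by finitely many strips

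$$|y-g(x)|\le e^{-(1+t)x}, \tag{A.6}$$

where $g$ is definable and $|g(x)|\le x$.

By fact 1, $g'(x)$ tends to some $m\in[-1,1]$, and $g(x)-xg'(x)$ tends to some $\ell\in[-\infty,\infty]$. Whenever $\ell$ is finite, we exclude origins on the line $y=mx+\ell$. This excludes finitely many lines in total.

For any remaining origin, put $\theta(x)=(g(x)-o_2)/(x-o_1)$. Then
$$(x-o_1)^2\,\theta'(x)\longrightarrow o_2-mo_1-\ell\ne0,$$
where the limit may be infinite. Thus $\theta$ is ultimately monotone, with $|\theta'(x)|\gtrsim x^{-2}$. Since $\theta(x)\to m$, we also have $|\theta(x)-m|\gtrsim x^{-1}$.

A ray from $\mathbf o$ that meets $\Sigma$ at a sufficiently large $x$ has slope $\theta_0\in[-2,2]$. Along it, $r\asymp x$ and $dr\le3\,dx$. At large $x$, it lies in the strip (A.6) only if $|\theta(x)-\theta_0|\le e^{-(1+t)x}$. This has two consequences.

- Uniformly over rays, the set of such $x$ in $[n,n+1]$ has length $O(n^2e^{-(1+t)n})$.
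- Each fixed ray eventually stays outside the strip. This is immediate if $\theta_0\ne m$. If $\theta_0=m$, it follows from $|\theta(x)-m|\gtrsim x^{-1}$.

On $E_t\setminus E_{t+1/2}$ we have $f\le e^{(t+1/2)x}$, and on $\Sigma\setminus E_{-1/2}$ we have $f\le e^{-x/2}$. The integral of $f$ along any ray within $\Sigma\cap\{n\le x\le n+1\}$ is therefore $O(n^2e^{-n/2})$. Summing over $n$ and the four sectors gives
$$\sup_{\mathbf w}\int_\mu^\infty r^2f(\mathbf o+r\mathbf w)\,dr\to0,\qquad\mu\to\infty .$$
This proves (A3). It also shows that the mean excess function
$$\sigma(\mu,\mathbf w)=\frac{\int_\mu^\infty(r-\mu)\,rf(\mathbf o+r\mathbf w)\,dr}{\int_\mu^\infty rf(\mathbf o+r\mathbf w)\,dr}$$
is positive, finite and continuous.

Finally, fix $\mathbf w$ and put $\psi(r)=-\log\{rf(\mathbf o+r\mathbf w)\}$. The ray eventually avoids all the strips, so $\psi(r)\ge r/5$ for large $r$. By fact 1, $\psi'$ has a limit in $[1/5,\infty]$. Hence $1/\psi'$ is ultimately bounded, and the limit of its derivative must be zero. L'Hôpital's rule gives $\int_r^\infty e^{-\psi}\sim e^{-\psi(r)}/\psi'(r)$.

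The conditional radial distribution $G$ thus satisfies the von Mises condition $\bar GG''/(G')^2\to-1$. Under this condition, $\bar G(\mu+x\sigma)/\bar G(\mu)\to e^{-x}$, where $\sigma$ is the mean excess at $\mu$ (Resnick 1987, Section 1.1). The convergence is uniform in $x\ge0$ by monotonicity. This proves (A1) and (A2) with $\xi=0$.

### Proof of Lemma 4.3

Let $\zeta=\phi(V_1)-\psi(V_2)$ have density $g$. Given a digit sequence, let $(v_1,v_2)$ be the corresponding point. Let $Q_m$ be the event that the first $m$ random digits agree with this sequence, so that $\Pr(Q_m)=\delta_m$.

For almost every sequence, the derivatives $a=\phi'(v_1)$ and $b=\psi'(v_2)$ exist and are finite. By Lévy's zero-one law, for almost every sequence there is also an integer $L$ with $\Pr(g(\zeta)\le L\mid Q_m)\to1$. Fix a sequence with both properties. Uniformly over intervals $J$,

$$\Pr(Q_m\cap\{\zeta\in J\})\le L|J|+o(\delta_m). \tag{A.7}$$

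Differentiability gives, uniformly on $Q_m$,

$$\zeta=\phi(v_1)-\psi(v_2)+a(V_1-v_1)-b(V_2-v_2)+o(\delta_m). \tag{A.8}$$

If $a=b=0$, then (A.8) confines $\zeta$ to an interval of length $o(\delta_m)$ on $Q_m$. This contradicts (A.7).

Suppose instead that $ab\ne0$. Exchanging $V_1$ and $V_2$ replaces each $\pi_m$ by its inverse, which preserves the assumption on the permutations. We may therefore assume that $s=a/b$ satisfies $0<|s|\le1$.

Fix $N\ge2$. For integers $0\le j\le|s|(N-1)$, the numbers $i_j=\lfloor j/|s|\rfloor$ are distinct elements of $\{0,\dots,N-1\}$. There are at least $|s|N/2$ of them. Choose a permutation $\pi$ with $\pi(i_j)=j$ if $s>0$, and $\pi(i_j)=N-1-j$ if $s<0$. The numbers $si_j-\pi(i_j)$ then lie in an interval of length one.

There are infinitely many $m$ with $\pi_{m+1}=\pi$. For such an $m$, consider the event that $Q_m$ occurs and $D_{m+1}$ is one of the $i_j$. It has probability at least $|s|\delta_m/2$, and on it $sV_1-V_2$ lies in an interval of length $3\delta_m/N$. By (A.7) and (A.8),
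$$|s|\delta_m/2\le3L|b|\delta_m/N+o(\delta_m).$$
Letting $m\to\infty$ along these values gives $|s|/2\le3L|b|/N$. This is false for large $N$.

### Proof of Lemma 4.4

Suppose that the statement fails for some $K$. Then for every $n$ there are four admissible functions for which all three variables satisfy

$$\Pr(\zeta_{ij}\in A)\le K\omega(|A|)\quad\text{for all bounded open }A. \tag{A.9}$$

By Helly's selection theorem, these functions converge pointwise along a subsequence to monotone functions $g_0,g_1,h_0,h_1$. The lower bounds on the difference quotients of $g_0$ and $h_0$ pass to the limit.

Almost surely, $V_1$ and $V_2$ are interior continuity points of the limit functions. Since $V_i^{(n)}\to V_i$ and all the functions are monotone, the three variables converge almost surely to $g_i(V_1)-h_j(V_2)$. By the portmanteau theorem, the limits satisfy (A.9). As $\omega(s)\to0$ when $s\to0^+$, each limit has a density.

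Now $h_0'(V_2)\ne0$ almost surely, so Lemma 4.3 for the pair $(1,0)$ gives $g_1'(V_1)=0$ almost surely. In the same way, the pair $(0,1)$ gives $h_1'(V_2)=0$ almost surely. This contradicts Lemma 4.3 for the pair $(1,1)$.

### Proof of Theorem 4.2

**Construction.** For $k\ge1$, put $I_k=[1-2^{-k},1-2^{-k-1}]$. The *blocks of generation $k$* are the rectangles $I_k\times I_l$ and $I_l\times I_k$ with $1\le l\le k$. Each has area at least $4^{-k-1}$.

Let $m_k>0$ be the least $C_0$-probability of a rectangle with one vertex at a corner of the square and the opposite vertex in a block of generation $k$. Let $p_k>0$ be the least $C_0$-probability of a block of generation $k+1$. Choose $\gamma_k>0$ and $t_k>0$ such that
$$4\gamma_k\le\epsilon c_0\ \text{ on all blocks of generation }k,\qquad \gamma_k\le m_k/k,\qquad k\,\omega(2e^{-t_k})<p_k .$$
Put
$$K_k=\max\{t_k+k,\ k4^{k+1}/\gamma_k\},$$
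and let $n_k=n(K_k)$ be given by Lemma 4.4.

On a block of generation $k$, let $(x,y)\in[0,1]^2$ be the increasing affine coordinates of $(u,v)$, and define
$$c(u,v)=c_0(u,v)+\gamma_k\{s_{n_k}(x,y)-b_{n_k}(x)b_{n_k}(y)\}.$$
Outside the blocks, set $c=c_0$.

**Properties (i) and (ii).** Each perturbation is smooth and supported in the interior of its block. The blocks are locally finite in $(0,1)^2$. Since $b_n\le2$, on a block of generation $k$ we have

$$c\ge(1-\epsilon)c_0+\gamma_ks_{n_k}(x,y). \tag{A.10}$$

Each perturbation integrates to zero along every horizontal and vertical line. Thus $c$ is a copula density and (i) holds. Every block also has the same probability under $C$ as under $C_0$.

For a rectangle as in (ii), only a block containing the opposite vertex in its interior can change the probability. If this block has generation $k$, the change is at most $\gamma_k$, and the relative change is at most $1/k$. As the vertex approaches the boundary, it leaves the blocks of any fixed generation. This proves (ii).

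**Property (iii).** Suppose that (iii) fails for some margins and origin. Then $M(s)\le L\omega(s)$ for all $s>0$ and some constant $L$. Fix $l$ with $I_l\subset[u_*,1)$, and take $k>\max(l,L)$.

By Lemma 2.1(b), $\Pr(|\tau_1|\ge t_k)<p_k$. Each of the blocks $I_{k+1}\times I_l$ and $I_l\times I_{k+1}$ therefore contains a point with $|\phi_1(u)-\phi_2(v)|<t_k$. Both functions are monotone, and both are bounded on $I_l$. Hence, for all large $k$,
$$|\phi_1|,\ |\phi_2|\le t_k+k\le K_k\quad\text{on }I_l\cup\dots\cup I_k .$$

The density of $F_j$ is bounded on the compact interval spanned by $F_j^{-1}(I_l)$, and so is $|x-o_j|$. It follows that the difference quotients of $\phi_j$ on $I_l$ are bounded away from zero in absolute value.

Let $g_0,h_0$ be the restrictions of $\phi_1,\phi_2$ to $I_l$, rescaled to have domain $[0,1]$. Define $g_1,h_1$ in the same way from $I_k$. Since $K_k\to\infty$, these four functions meet the conditions of Lemma 4.4 with $K=K_k$ for all large $k$.

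Apply (A.10) on the blocks $I_k\times I_l$, $I_l\times I_k$ and $I_k\times I_k$. With Lemma 2.1(a), it gives, for each of the three variables and every bounded open $A$,
$$\gamma_k4^{-k-1}\Pr(\zeta_{ij}\in A)\le\Pr(\tau_1\in A)\le L\omega(|A|).$$
Thus $\Pr(\zeta_{ij}\in A)\le K_k\omega(|A|)$ in all three cases. This contradicts the choice of $n_k$, and proves (iii).

**The final assertion.** Suppose that $H=\int_{\mathcal U^\uparrow}f_{\mathbf W}\log^+f_{\mathbf W}$ is finite. For $0<s<1$, splitting according to whether $f_{\mathbf W}\le s^{-1/2}$ gives
$$M(s)\le s^{1/2}+\frac{2H}{\log(1/s)} .$$
This contradicts (iii) for $\omega(s)=1/\log(e+1/s)$.
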